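# Machine Learning Model Trading with Sequential Verification: Adjacent Deception and Market Collapse under Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can cheap testing overcome information asymmetry in a machine learning (ML) model market? We study a one-shot trade in which the seller secretly chooses a model's accuracy and bears an increasing convex cost if the model is accepted. The buyer may run any sequential test at a cost $c>0$ per sample, but cannot commit to it. We prove that in every equilibrium with verification, the seller randomizes between two *adjacent* quality levels. Hence, if she can deliver every accuracy in an interval, only the worst model is sold, however small $c$ is. Under power-law learning curves, fixed-size tests collapse in the same way. For $N\to\infty$ evenly spaced versions, smooth payoffs and a unique interior efficient quality, the seller's best equilibrium payoff approaches the complete information benchmark if and only if $cN^2\to0$. We determine her loss in this regime, including its leading constant.

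## I. Introduction

A buyer of an ML model rarely knows its accuracy before testing it, and test data are costly. Li, Huang, Yang and Fan [1] model this situation as a game of delivery and verification. With finitely many versions and a test of fixed size, they find that the seller randomizes between the ordered model and the worst one. In their experiments, payoffs approach the complete information benchmark as verification becomes cheap and accurate.

In practice, both parties have more freedom. The seller can use slightly less training data, or route some queries to a cheaper model. The buyer can stop testing as soon as he has seen enough. We allow both freedoms and first ask:

**Question 1.** *What does the seller deliver when the buyer verifies optimally?*

She must randomize, since a buyer who knows the quality will not pay to test it. The difficulty is that her mixture can be any distribution, and the optimal test against a general distribution has no closed form. We find a shape restriction that every optimal test obeys. This lets us address the question behind [1]:

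**Question 2.** *Does sufficiently cheap verification restore the complete information outcome?*

With a continuum of qualities, it does not. Trade in good models relies on gaps between the deliverable versions, so we ask:

**Question 3.** *How many versions can a given verification cost support, and at what loss?*

Our results assume one-shot trade, commonly known payoffs, and an increasing convex model cost paid upon acceptance.

- *Adjacent deception (Theorem 1).* For any compact set of accuracies in $(0,1)$, the equilibria with sequential verification are exactly the profitable ones of the two-version games on adjacent pairs.
- *Market collapse (Theorems 2 and 3).* With an interval of accuracies, nobody verifies and only the worst model is sold, at every $c>0$. For power-law costs, this also holds for the fixed-size tests of [1].
- *The cost of variety (Theorem 4).* Let the versions have spacing $h\to0$, with smooth payoffs and a unique interior efficient accuracy $\alpha^*$. The seller's least equilibrium loss vanishes exactly when $c/h^2\to0$. For $c^{1/2}\ll h\ll c^{1/3}$, it is asymptotic to $8\alpha^*(1-\alpha^*)c/h^2$.

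## II. Related Work

Early work on model markets [2], [3] studies pricing with known quality. The closest model is [1], whose timing and payoffs we keep. Recent papers design audits against substitution and partial routing [4], or analyze fine-tuning against a sequential monitor [5].

In economics, Diamond [6] showed that a small search cost can overturn a market outcome, and Morgan and Várdy [7] showed that a small observation cost can destroy the value of commitment. Mixed strategies nevertheless often sustain trade under costly learning [8], [9]. The closest such result is by Fabbri [10], whose producer chooses a hidden quality for a rationally inattentive consumer. There, the producer mixes between zero and high quality, and trade fails as attention costs vanish. *We show that when information comes from sampling, no mixture sustains quality above the minimum on an interval, at any positive cost.* Georgiadis and Szentes [11] study sequential monitoring with commitment.

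We use the classical theory of Bayes sequential tests [12], [13]; see [14] for composite hypotheses. The induction in Lemma 2 is of the kind used by Lovejoy [15]. Writing sampling cost as a convex function of the posterior, as in Appendix E, follows Wald's identity and Morris and Strack [16]. The main new tool is Lemma 3.

Section III presents the model and Section IV analyzes Stage 3. Sections V and VI treat a continuum of versions and a finite catalog. Section VII concludes, and the Appendix contains the remaining proofs.

## III. System Model

### A. Trading Process

The seller (she) can deliver any accuracy in a compact set $\mathcal Q\subset(0,1)$ with extreme points $\underline\alpha<\overline\alpha$. A model of accuracy $\alpha$ answers each test sample correctly with probability $\alpha$, independently across samples.

- **Stage 1:** The seller publishes finitely many announced qualities and their prices.
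- **Stage 2:** The buyer (he) orders one of them, or nothing.
- **Stage 3:** The seller secretly chooses $\alpha\in\mathcal Q$. The buyer chooses a *test*: after each history of answers he accepts, rejects, or draws another sample at cost $c>0$. Both may randomize.

### B. Expected Payoffs

The buyer's utility $U$ and the seller's cost $C$ are continuous and strictly increasing on $[\underline\alpha,\overline\alpha]$. We assume that **$C$ is convex** and $U(\underline\alpha)>C(\underline\alpha)$, and we consider prices $p>C(\underline\alpha)$. Convexity holds for power-law learning curves and for the costs in [1, Table I]. As in [1], the price and the model cost are paid only upon acceptance.

Write $u=U-p$ and $m=p-C$. Let $G$ be the distribution of the delivered accuracy, $\delta(\alpha)$ the test's acceptance probability, and $\tau$ its number of samples. The payoffs are
$$\pi_{buyer}=\int\big(u(\alpha)\delta(\alpha)-c\,\mathbb E_\alpha\tau\big)\,dG,\qquad \pi_{seller}=\int m(\alpha)\delta(\alpha)\,dG. \tag{1}$$
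Under complete information, the seller earns $\max_{\mathcal Q}(U-C)$.

## IV. Model Delivery and Verification in Stage 3

### A. Trading Game Formulation

**Game 1.** Given $p$, the seller chooses $G$ and the buyer simultaneously chooses a test. The payoffs are (1).

We call a Nash equilibrium *active* if the buyer samples with positive probability. Two points of $\mathcal Q$ are *adjacent* if no point of $\mathcal Q$ lies strictly between them.

### B. The Buyer's Optimal Verification

**Lemma 1.** *If sampling is optimal at a belief, that belief gives positive mass to both $\{u>0\}$ and $\{u<0\}$. There is $n_0$, independent of the belief, such that sampling cannot remain optimal throughout $n_0$ consecutive equal answers.*

Write $\nu'\succeq\nu$ if the density $d\nu'/d\nu$ is positive and nondecreasing. Write $\nu'\succ\nu$ if, in addition, it is not $\nu$-almost surely constant.

**Lemma 2.** *If $\nu'\succ\nu$ and sampling is optimal at $\nu'$, then accepting is not optimal at $\nu$.*

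Both lemmas are proved in Appendix A. A *node* $j=(S,F)$ records $S$ correct and $F$ wrong answers. Every test has
$$\delta(\alpha)=\sum_{j\in\mathcal A}\gamma_jP_j(\alpha),\qquad P_j(\alpha)=\alpha^S(1-\alpha)^F,\quad \gamma_j>0, \tag{2}$$
where $\mathcal A$ is the set of nodes at which it accepts with positive probability. Lemma 2 restricts $\mathcal A$, and the next lemma turns that restriction into a statement about $\delta$.

Write $f[x,y]=(f(y)-f(x))/(y-x)$, and for $x<y$ put
$$o(x,y)=\frac{\log\frac{1-x}{1-y}}{\log\frac yx},\qquad o(x,x)=\frac{x}{1-x}.$$
This is the average of $\alpha/(1-\alpha)$ over $[x,y]$ with weight $d\alpha/\alpha$. It is therefore continuous and strictly increasing in each argument. For all integers $S,F$,
$$P_{(S,F)}(y)/P_{(S,F)}(x)=(y/x)^{S-o(x,y)F}. \tag{3}$$
Given points $a_1\le a_2\le a_3\le a_4$, define
$$z_j^-=S-o(a_1,a_2)F,\qquad z_j^+=S-o(a_3,a_4)F\le z_j^-.$$

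**Lemma 3.** *Let $0<a_1<a_2\le a_3<a_4<1$. Let $\mathcal A$ be a finite nonempty set of nodes such that, for all $i,j\in\mathcal A$:*

*(i) $z_j^-\ge0$;*

*(ii) $z_j^-\le z_i^-+1$ or $z_j^+\le z_i^++1$.*

*Then no function $\delta$ of the form (2) satisfies*
$$(\log\delta)[a_1,a_2]<(\log\delta)[a_1,a_4]<(\log\delta)[a_3,a_4]. \tag{4}$$

The proof is in Appendix B.

### C. Equilibrium of Game 1

**Theorem 1 (Adjacent Deception).**

*(a) In every active equilibrium, the seller's payoff is positive, and $G$ is supported on two adjacent points with $U(\alpha_L)<p<U(\alpha_H)$.*

*(b) Conversely, let $\alpha_L<\alpha_H$ be adjacent. Every active equilibrium with positive seller payoff of the game on $\{\alpha_L,\alpha_H\}$ is an equilibrium of the game on $\mathcal Q$.*

*(c) In every inactive equilibrium with trade, the seller delivers $\underline\alpha$ and $p\le U(\underline\alpha)$.*

The proof is in Appendix C. A seller who mixes over distant qualities must weakly prefer them to the qualities in between. With convex costs, this forces (4), which the buyer's optimal test cannot satisfy. So the relevant deception is the smallest available downgrade. This contrasts with the fixed-size analysis of [1, Proposition 2], where it is the largest.

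## V. Ordering and Pricing with a Continuum of Versions

### A. Sequential Verification

**Theorem 2 (Market Collapse).** *Let $\mathcal Q=[\underline\alpha,\overline\alpha]$ and $c>0$. At every price, no equilibrium of Game 1 involves verification, and no accuracy above $\underline\alpha$ is sold. In every subgame perfect equilibrium of the three-stage game, the seller earns $U(\underline\alpha)-C(\underline\alpha)$ and the buyer earns zero.*

*Proof.* An interval has no adjacent points, so the first claim follows from Theorem 1(a) and (c). Total surplus is thus at most $U(\underline\alpha)-C(\underline\alpha)$. The buyer can secure zero. The seller can secure $p-C(\underline\alpha)$ by posting a single price $p<U(\underline\alpha)$, at which the buyer orders and accepts without testing. Letting $p\uparrow U(\underline\alpha)$ gives the payoffs. ∎

These are the payoffs that [1] obtains under order information protection, its worst scenario. Three remarks clarify the result.

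- *Routing is enough.* Suppose the seller can randomly route queries among finitely many models at proportional cost. Her accuracies then fill an interval and her least cost is convex, so Theorem 2 applies.
- *Penalties do not help.* If she must pay the buyer $P\ge0$ upon rejection, the payoffs equal those at price $p+P$ up to constants. Only $\underline\alpha$ is sold.
- *Commitment does help.* Let $\alpha^*>\underline\alpha$ maximize $U-C$, fix a small $\varepsilon$, and set $p=U(\alpha^*-3\varepsilon)$. Suppose the buyer commits to draw $T$ samples and accept if at least $(\alpha^*-\varepsilon)T$ are correct. For large $T$, the law of large numbers lets the seller secure nearly $p-C(\alpha^*)$, and her best responses exceed $\alpha^*-2\varepsilon$. The buyer then gains for small $c$, so the benchmark is approached.

### B. Fixed-Size Verification

Now consider the technology of [1]. The buyer either accepts untested, or pays $C_T>0$ for $T$ samples and accepts if at least $\theta\in\{0,\dots,T+1\}$ are correct. He may choose $T$ from any finite set, and he may randomize.

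**Theorem 3.** *Let $\mathcal Q=[\underline\alpha,\overline\alpha]$. Suppose $C$ is differentiable and $(1-\alpha)C'(\alpha)$ is positive and nondecreasing. In every Stage 3 equilibrium with fixed-size tests and nonnegative buyer payoff, the buyer does not verify and the seller delivers $\underline\alpha$.*

The proof is in Appendix D. The condition holds for every power law $C\propto(\alpha_\infty-\alpha)^{-\beta}$ with $\beta>0$ and $\overline\alpha<\alpha_\infty\le1$. The buyer orders only if his payoff is nonnegative, so this market collapses too. The positive conclusions of [1] therefore depend on the seller being unable to deliver intermediate points of the learning curve.

## VI. Optimal Pricing with a Finite Catalog

By Theorem 1, it suffices to study adjacent pairs $\alpha_L<\alpha_H$. Put $h=\alpha_H-\alpha_L$, $U_L=U(\alpha_L)$, and so on. The proofs for this section are in Appendices E and F.

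### A. Equilibrium on an Adjacent Pair

**Proposition 1.** *If $4c>(U_H-U_L)h$ for every adjacent pair, then only $\underline\alpha$ is sold.*

For $U_L<p<U_H$, let $k_H=c/\mathrm{KL}(\alpha_H\|\alpha_L)$ and $k_L=c/\mathrm{KL}(\alpha_L\|\alpha_H)$, where KL is the Bernoulli relative entropy. Define $w,v>0$ by
$$U_H-p=k_Hw+k_Lv,\qquad p-U_L=k_Lw+\frac{4k_H\sinh^2(w/2)}{v}. \tag{5}$$
The solution exists and is unique: after eliminating $v$, the last expression increases from $0$ to $\infty$ as a function of $w$.

**Proposition 2.** *There is a constant $B$, depending only on $\underline\alpha$ and $\overline\alpha$, such that:*

*(a) In every active equilibrium supported on the pair, for some $w'>0$ with $|w'-w|\le2Bh$,*
$$U_H-C_H-\pi_{seller}=k_Hw+k_Lv+\frac{C_H-C_L}{e^{w'}-1}. \tag{6}$$

*(b) Such an equilibrium exists if $m_H>0$ and $w/2>Bh+\log(m_L/m_H)$.*

The first two terms on the right of (6) are a price discount. The third is the loss from rejections.

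### B. The Optimal Seller Payoff

Let $\mathcal Q$ consist of $N$ evenly spaced points of a fixed interval $[\underline\alpha,\overline\alpha]$, with spacing $h$. Let $\Delta\pi$ be the benchmark $\max_{\mathcal Q}(U-C)$ minus the supremum of $\pi_{seller}$ over all prices and equilibria. For $K>0$, define
$$\Psi(K)=\inf\Big\{w+v+\frac{K}{e^w-1}:\ w,v>0,\ \ 2w+v+\frac{4\sinh^2(w/2)}v\le K\Big\}.$$

**Theorem 4 (Cost of Variety).** *Suppose $U$ and $C$ are continuously differentiable with positive derivatives, and $U-C$ has a unique maximizer $\alpha^*\in(\underline\alpha,\overline\alpha)$. Along any sequence of pairs $(h,c)$ with $h\to0$, we have $\Delta\pi\to0$ if and only if $c/h^2\to0$. In that case,*
$$\Delta\pi\sim k\,\Psi\!\Big(\frac{U'(\alpha^*)h}{k}\Big),\qquad k=\frac{2\alpha^*(1-\alpha^*)\,c}{h^2}.$$
*In particular, $\Delta\pi\sim4k$ if also $h^3/c\to0$, and $\Delta\pi\sim k\log(h^3/c)$ if $h^3/c\to\infty$.*

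Thus a market can carry $o(c^{-1/2})$ evenly spaced versions at vanishing loss. By Proposition 1, it collapses entirely once $N$ exceeds a constant multiple of $c^{-1/2}$.

## VII. Conclusion

Under convex costs, optimal sequential verification can only police the gap between two neighboring versions. Without such gaps, it creates no value at any positive cost. A platform that wants good models to be traded can restrict the deliverable versions or let buyers commit to their tests. We have not treated repeated trade or buyers whose utility is hidden from the seller.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Sampling yields at most $\int u^+d\nu-c$, while stopping yields $\max\{0,\int u\,d\nu\}$. So if sampling is optimal, then $\int u^+d\nu\ge c$ and $\int u^-d\nu\ge c$. Each of the sets $\{u\ge c/2\}$ and $\{u\le-c/2\}$ then has mass at least $c/(2\max|u|)$. The ratio of the first mass to the second thus lies in a fixed compact subset of $(0,\infty)$.

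The two sets are a positive distance apart. Each correct answer therefore multiplies this ratio by at least a fixed factor above one, and each wrong answer by at most a fixed factor below one. This gives $n_0$. ∎

Consequently, $\tau$ has geometric tails under any optimal test, uniformly in $\alpha\in[\underline\alpha,\overline\alpha]$. Since $|P_j'|\le(S+F)P_j/\min\{\alpha,1-\alpha\}$, the series (2) converges in $C^1$ on this interval.

*Lemma 2.* Let $W(\nu)$ be the buyer's optimal payoff minus his payoff from accepting at once. Then $W=\max\{0,R,\Gamma\}$, where the three terms correspond to accepting, rejecting and sampling:
$$R(\nu)=-\int u\,d\nu,\qquad \Gamma(\nu)=-c+\mu W(\nu^1)+(1-\mu)W(\nu^0).$$
Here $\mu$ is the mean of $\nu$, and $\nu^1,\nu^0$ are the posteriors after a correct and a wrong answer.

We first show that $W$ is nonincreasing in $\succeq$. This holds for $R$. If $\nu'\succeq\nu$, then $\mu'\ge\mu$, $\nu'^x\succeq\nu^x$ and $\nu^1\succeq\nu^0$. So whenever the function $W$ used in $\Gamma$ is nonincreasing,
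$$\Gamma(\nu)-\Gamma(\nu')\ge(1-\mu')\big(W(\nu^0)-W(\nu'^0)\big)\ge0. \tag{7}$$
Induction gives monotonicity for every finite horizon, and the finite-horizon values converge to $W$.

Now let $\nu'\succ\nu$, with sampling optimal at $\nu'$. Let $\nu_n,\nu'_n$ be the posteriors after $n$ wrong answers. Since $\Gamma(\nu')\ge0$, we have $W(\nu'_n)\ge W(\nu'_1)\ge c$ for $n\ge1$.

By Lemma 1, there is a first $n\ge1$ at which sampling is not optimal at $\nu_n'$. There, $W(\nu'_n)=R(\nu'_n)<R(\nu_n)\le W(\nu_n)$, because $u$ is strictly increasing and $\nu_n'\succ\nu_n$. Applying (7) backward along this path gives $W(\nu)>W(\nu')\ge0$. So accepting is not optimal at $\nu$. ∎

## Appendix B: Proof of Lemma 3

We construct a linear functional that is nonnegative on each rescaled term of (2), but negative on their sum if (4) holds.

**Step 1: Rescaling.** Put
$$\rho_-=\frac{a_2}{a_1},\qquad \rho_+=\frac{a_4}{a_3},\qquad b=\min_jz_j^-\ge0,\qquad \lambda=\frac{b\log\rho_-}{a_2-a_1}.$$
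Define $f_j(\alpha)=P_j(\alpha)e^{-\lambda\alpha}$, $r_j^-=f_j(a_2)/f_j(a_1)$ and $r_j^+=f_j(a_4)/f_j(a_3)$. By (3) and concavity of the logarithm,
$$r_j^-=\rho_-^{\,z_j^--b},\qquad r_j^+=\rho_+^{\,z_j^+}e^{-\lambda(a_4-a_3)}\le\rho_+^{\,z_j^+-b}.$$
Condition (ii), with $i$ attaining $b$, gives $z_j^+\le b+1$. Hence for all $i,j\in\mathcal A$,
$$r_j^-\ge1,\qquad r_j^+\le\rho_+,\qquad\text{and}\qquad \big(r_j^-\le\rho_-r_i^-\ \text{ or }\ r_j^+\le\rho_+r_i^+\big). \tag{8}$$
By (i), every node has $S\ge1$, except possibly $j=(0,0)$. If that node is present, then $b=0$ and $f_j\equiv1$.

**Step 2: The functional.** Call $i$ *steep* if $r_i^+<1/\rho_+$. Let $\rho\in[1,\rho_-]$ be the minimum of $\rho_-$ and all $r_i^-$ with $i$ steep. Choose $t\in[0,1]$ such that $\omega(\alpha)=t+(1-t)\alpha$ satisfies $\omega(a_2)/\omega(a_1)=\rho$. Define
$$J_f(x,y)=\frac{f(y)\omega(x)-f(x)\omega(y)}{y-x},\qquad \Lambda(f)=J_f(a_1,a_2)-J_f(a_3,a_4).$$
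Note that
$$J_f(x,y)=\omega(x)f[x,y]-(1-t)f(x)=\omega(y)f[x,y]-(1-t)f(y).$$
This has two consequences. First, $\Lambda(f)\ge0$ if the slopes of $f$ between consecutive distinct points $a_n$ are nonincreasing. Second,
$$\Lambda(f)=\omega(a_1)\big(f[a_1,a_2]-f[a_1,a_4]\big)+\omega(a_4)\big(f[a_1,a_4]-f[a_3,a_4]\big). \tag{9}$$

Suppose (4) holds, and let $\Phi=\delta e^{-\lambda\alpha}=\sum\gamma_jf_j$. Then $\log\Phi$ lies strictly below its chord over $[a_1,a_4]$ at both $a_2$ and $a_3$. By convexity of the exponential, so does $\Phi$. Thus $\Lambda(\Phi)<0$ by (9). It remains to prove $\Lambda(f_j)\ge0$ for every $j$.

**Step 3: The terms.** Constants have $\Lambda=0$, so assume $S\ge1$. Drop the index $j$ and write $f=\alpha g$, where $g$ is log-concave. Steep nodes fall under Case 1 below, so the three cases are exhaustive.

*Case 1: $r^-\ge\rho$ and $r^+\le1$.* Then $J_f(a_1,a_2)\ge0\ge J_f(a_3,a_4)$.

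*Case 2: $r^-\le\rho_-$ and $r^+\ge1/\rho_+$.* Here $g(a_2)\le g(a_1)$ and $a_4^2g(a_4)\ge a_3^2g(a_3)$. By log-concavity, $g$ is nonincreasing and $\alpha^2g$ is nondecreasing along the points $a_n$. Take consecutive distinct points $x<y<y'$, and put
$$s=\log\frac{g(y)}{g(y')}\in\Big[0,\,2\log\frac{y'}y\Big],\qquad \beta=\frac{s}{y'-y}\le\frac2y.$$
The function $\tilde f(\alpha)=\alpha g(y)e^{-\beta(\alpha-y)}$ is concave on $[x,y]$ and equals $f$ at $y$. Log-concavity of $g$ gives $\tilde f(x)\ge f(x)$. Hence
$$f[x,y]\ge\tilde f'(y)=g(y)(1-\beta y).$$
Since $1-e^{-s}\ge se^{-s/2}\ge sy/y'$, we also have
$$f[y,y']=g(y)\Big(1-\frac{y'(1-e^{-s})}{y'-y}\Big)\le g(y)(1-\beta y).$$
The slopes are nonincreasing, so $\Lambda(f)\ge0$.

*Case 3: $r^->\rho_-$ and $r^+>1$.* Normalize $g(a_1)=1$ and put $q=g(a_2)=r^-/\rho_->1$. By (8), $g(a_4)\le g(a_3)$. The identities
$$J_f(x,y)=tg(x)+y\,\omega(x)g[x,y]=tg(y)+x\,\omega(y)g[x,y]$$
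then give
$$\Lambda(f)\ge\frac{a_2\omega(a_1)(q-1)}{a_2-a_1}-t\big(g(a_4)-1\big). \tag{10}$$
This settles $t=0$.

If $t>0$, then $\rho=r_i^-<\rho_-$ for some steep $i$. Since $r^+>1>\rho_+r_i^+$, (8) forces $q\le\rho$. Also $z^->1$, so $S\ge2$. Thus $g/\alpha$ is log-concave and $\alpha/g$ is convex.

The slope of $\alpha/g$ over $[a_1,a_2]$ is $\eta=(a_2/q-a_1)/(a_2-a_1)\in(0,1)$. Convexity gives $a_4/g(a_4)\ge a_1+\eta(a_4-a_1)\ge\eta a_4$. Therefore
$$g(a_4)-1\le\frac1\eta-1=\frac{a_2(q-1)}{a_2-qa_1}.$$
Moreover,
$$a_2-qa_1\ge a_2-\rho a_1=\frac{t(a_2-a_1)}{\omega(a_1)}.$$
Substituting these two bounds into (10) gives $\Lambda(f)\ge0$. ∎

## Appendix C: Proof of Theorem 1

**(a)** An optimal test that samples must sometimes accept, so $\delta>0$ on $(0,1)$. Since $m(\underline\alpha)>0$, the seller's payoff $\pi$ is positive. We have $m\delta\le\pi$ on $\mathcal Q$, with equality on the support of $G$.

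Let $a_1,a_4$ be the extreme points of that support. Lemma 1 gives $u(a_1)<0<u(a_4)$. Suppose that $\mathcal Q\cap(a_1,a_4)$ is nonempty, and let $a_2,a_3$ be its infimum and supremum. We allow $a_2=a_1$ or $a_3=a_4$, and read the corresponding slopes as derivatives.

*The seller's incentives.* Let $\bar m$ be the affine interpolant of $m$ at $a_1,a_4$. It is positive and strictly decreasing, and $m\ge\bar m$ on $[a_1,a_4]$ by convexity of $C$. Hence $\log\delta\le\log(\pi/\bar m)$ on $\mathcal Q\cap[a_1,a_4]$, with equality at both ends. The right side is strictly convex, so (4) holds.

*The buyer's incentives.* We claim that if sampling is optimal at node $n$ and accepting is optimal at node $i\ne n$, then
$$z_n^-<z_i^-\quad\text{or}\quad z_n^+<z_i^+. \tag{11}$$
Otherwise, put $(S,F)=n-i\neq(0,0)$. The affine map $o\mapsto S-oF$ is nonnegative on $[o(a_1,a_2),o(a_3,a_4)]$ and positive in its interior. This interval contains $o(x,y)$ for all $x<y$ in the support, and it contains $o(a_1,a_4)$ in its interior. By (3), the posterior at $n$ is $\succ$ the posterior at $i$, contradicting Lemma 2.

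Sampling is optimal at the root $(0,0)$, so (11) gives $z_j^->0$ for every nonroot $j\in\mathcal A$. Such a node is reached by sampling at $j-(1,0)$ or at $j-(0,1)$. The latter contradicts (11) with $i=j$, so sampling is optimal at $j-(1,0)$.

Applying (11) to that node gives condition (ii) of Lemma 3 with strict inequality, unless $j=i+(1,0)$. In that case (ii) holds with equality for any choice of points. If $j$ is the root, (ii) holds strictly because $z_i^-\ge0$.

*The contradiction.* By $C^1$ convergence, a long finite truncation of (2) still satisfies (4). If $a_2=a_1$, move $a_2$ slightly to the right. If $a_3=a_4$, move $a_3$ slightly to the left. The finitely many strict inequalities persist, so (i), (ii) and (4) all hold. This contradicts Lemma 3. Hence $a_1$ and $a_4$ are adjacent.

**(b)** Only the seller's deviations need checking. Put $o=o(\alpha_L,\alpha_H)$ and $z_j=S-oF$. By (3), posteriors are strictly ordered by $z$. Lemma 2 gives $z_n\le z_i$ whenever sampling is optimal at $n$ and $i\in\mathcal A$. The root is such a node $n$, and one answer raises $z$ by at most one. Hence all $z_j$ with $j\in\mathcal A$ lie in $[b,b+1]$, where $b=\inf_{\mathcal A}z_j\ge0$.

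The log-concave function $\psi(\alpha)=\alpha^o(1-\alpha)$ takes a common value $\psi_0$ at $\alpha_L$ and $\alpha_H$. It is at most $\psi_0$ outside $(\alpha_L,\alpha_H)$. There,
$$\delta(\alpha)\le\bar\delta(\alpha):=\sum_{j=(S,F)\in\mathcal A}\gamma_j\psi_0^{F}\alpha^{z_j},$$
with equality at $\alpha_L$ and $\alpha_H$. Weighting the nodes in proportion to these summands gives
$$\alpha^2(\log\bar\delta)''=\operatorname{Var}z-\mathbb Ez\le\mathbb E(z-b)^2-\mathbb E(z-b)\le0.$$
So $m\bar\delta$ is log-concave where $m>0$. It equals the seller's payoff $\pi>0$ at $\alpha_L$ and $\alpha_H$, and is therefore at most $\pi$ at the other points of $\mathcal Q$ with $m>0$. Points with $m\le0$ are also unprofitable.

**(c)** Here $\delta$ is a positive constant, so $\underline\alpha$ is the seller's unique best response. Acceptance then requires $p\le U(\underline\alpha)$. ∎

## Appendix D: Proof of Theorem 3

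Suppose the buyer verifies with positive probability. His payoff is nonnegative, so $\int u\delta\,dG>0$. Thus $\delta>0$ on $\mathcal Q$, the seller's payoff is positive, and $G(u>0)>0$. Also $G(u<0)>0$, since otherwise accepting untested is strictly better than verifying. Let $\alpha_0$ be the zero of $u$.

Let $b_{T,i}(\alpha)=\binom Ti\alpha^i(1-\alpha)^{T-i}$. For $1\le\theta\le T$, the test $(T,\theta)$ satisfies
$$(1-\alpha)\delta_{T,\theta}'=(T-\theta+1)\,b_{T,\theta-1}.$$
If this test is optimal, lowering $\theta$ by one does not help, so $\int u\,b_{T,\theta-1}\,dG\le0$. All other strategies have constant acceptance probability. Averaging over the buyer's mixture gives
$$\int u\,(1-\alpha)\delta'\,dG\le0. \tag{12}$$

The function $\kappa=(1-\alpha)C'/m$ is positive and nondecreasing where $m>0$, which includes $\alpha_0$ and the support of $G$. At a support point below $\alpha_0$, raising $\alpha$ is unprofitable, so $(1-\alpha)\delta'\le\kappa\delta\le\kappa(\alpha_0)\delta$. At a support point above $\alpha_0$, the reverse inequalities hold.

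The integral in (12) is therefore at least $\kappa(\alpha_0)\int u\delta\,dG>0$, a contradiction. So the buyer accepts untested, and the seller delivers $\underline\alpha$. ∎

## Appendix E: Proofs of Propositions 1 and 2

Write $\ell=p-U_L>0$ and $u_H=U_H-p>0$.

*Proposition 1.* Let $g$ be the probability of $\alpha_H$. One more answer raises the expected stopping payoff by at most
$$h\min\{gu_H,(1-g)\ell\}\le\frac{h\,u_H\ell}{u_H+\ell}\le\frac{h(U_H-U_L)}4<c.$$
This holds at every belief, so by optional stopping, sampling is never optimal. Theorem 1 completes the proof. ∎

*Proposition 2.* Let $x$ be the prior odds of $\alpha_L$ against $\alpha_H$. The posterior odds $x_n$ form a martingale under $\alpha_H$. Put $\phi(x)=k_Lx\log x-k_H\log x$. Wald's identity gives
$$c\,\mathbb E_H\tau+cx\,\mathbb E_L\tau=\mathbb E_H\phi(x_\tau)-\phi(x).$$
So the buyer maximizes $\mathbb E_H[(u_H-\ell x_\tau)\mathbf 1_{\text{accept}}-\phi(x_\tau)]$.

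Set $y_0=v/(e^w-1)$ and $y_1=y_0e^w$. Equations (5) say that the tangent to $u_H-\ell x-\phi(x)$ at $y_0$ equals the tangent to $-\phi(x)$ at $y_1$. Subtract this affine function, whose expectation does not depend on the test. The buyer then minimizes $\mathbb E_HD(x_\tau,y)$, where $y=y_0$ upon acceptance and $y=y_1$ upon rejection. Here
$$D(x,y)=\phi(x)-\phi(y)-\phi'(y)(x-y)=k_Lx\,E(-s)+k_HE(s),$$
with $s=\log(x/y)$ and $E(s)=e^s-1-s$.

If $x<y_0$, the tangent to $D(\cdot,y_0)$ at $x$ lies below both $D(\cdot,y_0)$ and $D(\cdot,y_1)$. It touches only the former, and only at $x$. So immediate acceptance is uniquely optimal. Likewise, immediate rejection is uniquely optimal if $x>y_1$.

Now let $x\in[y_0,y_1]$. All implied constants below depend only on $\underline\alpha,\overline\alpha$. Each answer changes $\log x$ by $O(h)$, and $k_L,k_H$ are of exact order $c/h^2$. Sampling until the odds leave $(y_0,y_1)$ therefore achieves an expected loss $O(c(1+x))$.

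Stopping at once with decision $y$ loses at least $\min\{k_L,k_H\}(1+x)E(-|s|)$, and $E(-|s|)\ge\min\{s^2,|s|\}/3$. So stopping can be optimal only if $|s|=O(h)$. Allowing for overshoot, we obtain a constant $B$ with this property:

$(\ast)$ *From any $x\in[y_0,y_1]$, an optimal test accepts only when $|\log(x_\tau/y_0)|\le Bh$, and rejects only when $|\log(x_\tau/y_1)|\le Bh$.*

**(a)** An active equilibrium has $x\in[y_0,y_1]$, and its test both accepts and rejects with positive probability. A change of measure gives
$$x\frac{\delta_L}{\delta_H}=\mathbb E_H[x_\tau\mid\text{accept}],\qquad x\frac{1-\delta_L}{1-\delta_H}=\mathbb E_H[x_\tau\mid\text{reject}].$$
The seller's indifference, $\pi=m_L\delta_L=m_H\delta_H$, and $(\ast)$ now yield
$$\frac{m_L-\pi}{m_H-\pi}=\frac{(1-\delta_L)\delta_H}{(1-\delta_H)\delta_L}=e^{w'},\qquad|w'-w|\le2Bh.$$
Here $w'>0$ because $m_L>m_H>\pi$. Hence $m_H-\pi=(C_H-C_L)/(e^{w'}-1)$. Adding $u_H$ from (5) gives (6).

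**(b)** Let $Z(x)$ be the set of values of $m_H\delta_H-m_L\delta_L$ over optimal tests at odds $x$. It is a nonempty interval, because tests can be mixed.

The graph of $Z$ is closed. Indeed, any sequence of behavior strategies has a pointwise convergent subsequence. Optimality of an action is a closed condition in $x$, and Lemma 1 bounds the tails of $\tau$ uniformly.

For $x<y_0$, the only value in $Z(x)$ is $m_H-m_L<0$. At $x=\sqrt{y_0y_1}$, property $(\ast)$ rules out immediate stopping and gives $\delta_H/\delta_L\ge e^{w/2-Bh}>m_L/m_H$. So all values there are positive. Hence $0\in Z(x)$ for some $x<\sqrt{y_0y_1}$.

Immediate rejection is not optimal at that $x$, and sure acceptance gives a negative value. The corresponding test therefore samples and leaves the seller indifferent, with positive payoff. Theorem 1(b) extends this equilibrium to $\mathcal Q$. ∎

## Appendix F: Proof of Theorem 4

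**Properties of $\Psi$.** The constraint implies $K\ge2w+4\sinh(w/2)\ge4w$. Hence $\Psi(K)\ge K/(e^{K/4}-1)$. Taking $v=2\sinh(w/2)$ with a binding constraint then shows that $\Psi(0+)=4$.

For large $K$, the objective is at least $\min_w(w+Ke^{-w})=1+\log K$. Taking $w=\log(K/2)$ and $v=1$ shows that $\Psi(K)=\log K+O(1)$.

For $0<\theta<1$, a point feasible for $\theta K$ is feasible for $K$. Conversely, if $(w,v)$ is feasible for $K$, then $(\theta w,\theta v)$ is feasible for $\theta K$. Comparing objectives gives
$$\theta\,\Psi(K)\le\Psi(\theta K)\le e^{(1-\theta)K/4}\,\Psi(K).$$
So $\Psi$ is positive and continuous. With its two limits, this shows that $\Psi(K)$ is of exact order $\log(2+K)$, and that $\Psi(K')\sim\Psi(K)$ whenever $K'\sim K$.

Put $K=U'(\alpha^*)h/k$. For adjacent pairs converging to $\alpha^*$, we have $k_L\sim k_H\sim k$. Since $U'(\alpha^*)=C'(\alpha^*)$, we also have $U_H-U_L\sim C_H-C_L\sim kK$. Summing (5) gives
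$$U_H-U_L=(k_L+k_H)w+k_Lv+\frac{4k_H\sinh^2(w/2)}v. \tag{13}$$

**Lower bound.** Suppose $\Delta\pi\to0$. Choose prices and equilibria whose loss is within $o(\min\{1,k\})$ of $\Delta\pi$. By Theorem 1(c), they are eventually active. By (6), their pairs converge to $\alpha^*$.

The last term of (6) tends to zero, so $w'/h\to\infty$. Thus $w/h\to\infty$ and $e^{w'}-1\sim e^w-1$. Equation (13) gives $kw=O(h)$, so $k\to0$, that is, $c/h^2\to0$.

Equation (13) also makes $(w,v)$ feasible for $(1+o(1))K$. Then (6) gives $\Delta\pi\ge(1-o(1))k\Psi(K)$.

**Upper bound.** Suppose $k\to0$. Let $\alpha_H$ maximize $U-C$ on $\mathcal Q$, so that $\alpha_H\to\alpha^*$, and let $\alpha_L=\alpha_H-h$. Put $K'=(U_H-U_L)/\max\{k_L,k_H\}\sim K$.

Choose $(w,v)$ feasible for $K'$ with objective $(1+o(1))\Psi(K')$. The right side of (13) is then at most the left side. Decrease $v$ until they are equal, which only lowers the objective. Set $p=U_H-k_Hw-k_Lv$, so that (5) holds.

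We have $k\Psi(K)=O(k+h)\to0$. Hence $h/(e^w-1)\to0$, and so $w/h\to\infty$. Also $m_H\to U(\alpha^*)-C(\alpha^*)>0$, so $\log(m_L/m_H)=O(h)$. Proposition 2(b) supplies an equilibrium, and (6) gives $\Delta\pi\le(1+o(1))k\Psi(K)\to0$.

The two special cases follow from the limits of $\Psi$. ∎
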